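# NECESSARY AND SUFFICIENT CONDITIONS ON THE KERNEL FOR $\sqrt{n\lambda}$-NORMALITY OF KERNEL ESTIMATES OF THE TAIL INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tail index estimates of Csörgő, Deheuvels and Mason for right continuous kernels $K$, of either sign, such that $|K|$ has an integrable nonincreasing majorant. The estimate, suitably centered and normed by $\sqrt{n\lambda}$, has a limit law for every distribution with a regularly varying tail if and only if two conditions hold: $K$ is locally an indefinite Riemann integral, and the Lipschitz constants of $vK(v)$ on dyadic intervals have a finite weighted sum of squares. The limit is then the usual normal law.

We also find the exact condition on $K$ when the log-quantile function is absolutely continuous and its Karamata function tends to zero locally in $L^q$, $1\le q\le\infty$. Together with a result on centering, the case $q=\infty$ yields the original normality theorem.

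## 1. Introduction and results

Let $X_1,X_2,\dots$ be independent positive random variables with distribution function $F$ and quantile function $Q$. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics, and put $X_{0,n}=1$. Fix $a>0$, write $\gamma=1/a$, and let $\mathcal F$ be the class of all $F$ for which $1-F$ is regularly varying of order $-a$. Equivalently,

$$Q(1-s)=s^{-\gamma}c(s)\exp\Big(\int_s^1\frac{b(u)}u\,du\Big),\qquad c(s)\to c\in(0,\infty),\quad b(s)\to0\quad(s\downarrow0).\tag{Q}$$

By a *bandwidth sequence* we mean $\lambda=\lambda_n>0$ with $\lambda\to0$ and $k=n\lambda\to\infty$. Given a kernel $K$, put $\varphi(v)=vK(v)$ and $\varphi(0)=0$. Csörgő, Deheuvels and Mason (1985), cited below as CDM, estimate $a$ by $a_n=1/\gamma_n$, where $\gamma_n=T_n/\kappa_n$ and

$$T_n=\sum_{i=1}^n\varphi(i/k)\{\log^+X_{n-i+1,n}-\log^+X_{n-i,n}\},\qquad \kappa_n=\int_0^{1/\lambda}K(v)\,dv .$$

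Let $\mu$ be the measure on $(0,1]$ with $\mu((s,1])=\log^+Q(1-s)$, and define the bias $\beta_n$ by

$$\gamma+\beta_n=\kappa_n^{-1}\int\varphi(u/\lambda)\,\mu(du).$$

Call $K$ a *monotone kernel* if it is nonnegative, nonincreasing, right continuous and has integral one. The main theorem of CDM concerns monotone kernels with

$$\int_0^\infty v^{-1/2}K(v)\,dv<\infty.\tag{H4}$$

It gives consistency for all $F\in\mathcal F$. Under a further assumption (D2), which requires in particular that $c(\cdot)$ be constant near $0$, it gives

$$\frac{\sqrt k}{a}\Big(\int_0^\infty K^2\Big)^{-1/2}\Big(a_n-\frac a{1+a\beta_n}\Big)\to_w N(0,1).\tag{1}$$

Much of the later theory rests on second order or differentiability conditions on $F$; see Drees (1998) and Groeneboom, Lopuhaä and de Wolf (2003). Some such condition is unavoidable for the estimate of Hill (1975), whose kernel is $1_{(0,1)}$: Csörgő and Viharos (1995) showed that it is not asymptotically normal throughout $\mathcal F$.

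The work closest to ours is that of Csörgő and Viharos (1997) and Viharos (1999); see also Csörgő and Viharos (1998). They proved that certain least squares estimates, which have smooth weights, can be centered so as to be asymptotically normal for every $F\in\mathcal F$. Oluoch and Viharos (2021) have a result of this kind for weighted power sums, at a different rate. All these are sufficiency results for particular families of weights. To our knowledge, the class of kernels for which (D2) can be dropped has not been determined. We determine it here, together with the corresponding classes for a scale of assumptions on $F$ weaker than (D2).

Our standing assumption holds for every monotone kernel, but allows $K$ to oscillate and to change sign:

**(K)** $K$ is right continuous on $(0,\infty)$, $K^*(v)=\sup_{y\ge v}|K(y)|$ is integrable, and $\int_0^\infty K=1$.

Let $I_j=[2^j,2^{j+1}]$, $j\in\mathbb Z$. For a function $\psi$, put

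$$V_{j,1}(\psi)=2^{-j}\{\text{total variation of }\psi\text{ on }I_j\},\qquad V_{j,p}(\psi)=\|\psi'\|_{L^p(I_j,\,2^{-j}dv)},\quad1<p\le\infty .$$

The second quantity is infinite unless $\psi$ is absolutely continuous on $I_j$. Thus $V_{j,p}$ increases with $p$, and $V_{j,\infty}$ is the Lipschitz constant on $I_j$. Set

$$A_p(\psi)=\Big(\sum_j2^jV_{j,p}(\psi)^2\Big)^{1/2}\le B_p(\psi)=\sum_j2^{j/2}V_{j,p}(\psi).$$

We shall use the following conditions.

**(A$_p$)** $A_p(\varphi)<\infty$.

**(B$_p$)** $B_p(\varphi)<\infty$.

**(R)** $K$ is strictly differentiable at almost every $v>0$; that is, $(K(x)-K(y))/(x-y)$ has a finite limit as $x,y\to v$, $x\ne y$.

For locally Lipschitz $K$, (R) says that $K'$ agrees almost everywhere with a locally Riemann integrable function.

For $1\le q\le\infty$, let $\mathcal F_q$ consist of those $F$ for which $\mu(du)=(\gamma+b(u))\,du/u$ on $(0,1)$, where $\|b\|_{L^q([s/2,s],\,du/u)}$ is bounded for $0<s\le1$ and tends to $0$ as $s\downarrow0$. Then $\mathcal F_\infty\subset\mathcal F_q\subset\mathcal F_1\subset\mathcal F$. Throughout, $1/p+1/q=1$.

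**THEOREM 1.** *Let $K$ satisfy* (K). *The following are equivalent.*

(i) *There is a bandwidth sequence such that, for each $F\in\mathcal F$, $\sqrt k(\gamma_n-c_n)$ converges in distribution for some constants $c_n=c_n(F)$.*

(ii) *We have $\int K^2<\infty$ and, for every bandwidth sequence and every $F\in\mathcal F$,*

$$\sqrt k\,(\gamma_n-E\gamma_n)\to_wN\Big(0,\gamma^2\int_0^\infty K^2\Big),\qquad k\operatorname{Var}\gamma_n\to\gamma^2\int_0^\infty K^2.\tag{2}$$

(iii) *$K$ satisfies* (A$_\infty$) *and* (R).

*If convergence in* (i) *is weakened to boundedness in probability, the resulting statement is equivalent to* (A$_\infty$) *alone.*

**THEOREM 2.** *Let $K$ satisfy* (K) *and let $1\le q\le\infty$. The following are equivalent.*

(i) *There is a bandwidth sequence such that, for each $F\in\mathcal F_q$, $\sqrt k(\gamma_n-c_n)$ is bounded in probability for some constants $c_n=c_n(F)$.*

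(ii) *We have $\int K^2<\infty$, and* (2) *holds for every bandwidth sequence and every $F\in\mathcal F_q$.*

(iii) *$K$ satisfies* (A$_p$).

The next theorem concerns the centering of CDM.

**THEOREM 3.** (i) *Let $K$ satisfy* (K). *Assume either that $F\in\mathcal F$ and* (B$_\infty$) *and* (R) *hold, or that $F\in\mathcal F_q$ and* (B$_p$) *holds. Then, for every bandwidth sequence, $\sqrt k(E\gamma_n-\gamma-\beta_n)\to0$ and* (1) *holds.*

(ii) *Let $K$ be a monotone kernel of pure jump type that violates* (H4). *Then, for every bandwidth sequence, $\sqrt k(E\gamma_n-\gamma-\beta_n)$ is unbounded for some $F\in\mathcal F_\infty$.*

**REMARK 1.** Since $\gamma_n\to_P\gamma$ (Lemma 3), statement (2) gives $\sqrt k(a_n-1/E\gamma_n)\to_wN(0,a^2\int K^2)$. The necessity assertions apply to any bandwidth sequence prescribed in advance. They concern the norming $\sqrt k$; we make no claim about normings that depend on $F$.

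**REMARK 2.** For a monotone kernel, (A$_1$) is equivalent to $\int K^2<\infty$, and (B$_1$) is equivalent to (H4) (Lemma 1). On $\mathcal F_\infty$, therefore, normality needs only square integrability. The role of (H4) is to justify the centering in (1). Theorem 3(i), with the short supplement in Remark 3, contains the normality statement (1) of CDM.

**EXAMPLES.**

(a) The optimal kernels $C(\Lambda^\alpha-v^\alpha)_+$ of CDM satisfy (B$_\infty$) and (R). For them, (1) holds for every $F\in\mathcal F$.

(b) A convex monotone kernel satisfies (R), and $V_{j,\infty}(\varphi)\le5K(2^{j-1})$. For such a kernel, (2) holds throughout $\mathcal F$ if and only if $\int K^2<\infty$.

(c) For $K(v)=(1+\alpha)(1-v)_+^\alpha$, $0<\alpha<1$, (2) holds throughout $\mathcal F_q$ exactly when $q>1/\alpha$. For Hill's kernel it does so only when $q=\infty$.

(d) Let $C\subset[1,2]$ be a nowhere dense compact set of positive measure, and let $K(v)$ be proportional to the measure of $C\cap(v,\infty)$. This monotone kernel is Lipschitz and has bounded support, so (1) holds throughout $\mathcal F_1$. But (R) fails at the density points of $C$. The proof of Lemma 10 then gives, for any bandwidth sequence, an $F$ with $1-F(x)\sim x^{-a}$ for which no centering makes $\sqrt k(\gamma_n-c_n)$ converge.

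## 2. Proof of the theorems

Write $X_i=Q(1-U_i)$ with independent uniform $U_i$, and let $N(u)=\#\{i\le n:U_i\le u\}$. For a function $\psi$ with $\psi(0)=0$ and a signed Radon measure $\pi$ on $(0,1)$, put

$$S_n(\psi,\pi)=\int\psi(N(u)/k)\,\pi(du),\qquad\bar S_n(\psi,\pi)=\int\psi(u/\lambda)\,\pi(du).$$

An atom of $\mu$ at $1$ adds the same constant $\varphi(1/\lambda)\mu(\{1\})=o(1)$ to $T_n$ and to $\kappa_n(\gamma+\beta_n)$, so we discard it. Then $T_n=S_n(\varphi,\mu)$ almost surely, and $\kappa_n(\gamma+\beta_n)=\bar S_n(\varphi,\mu)$. As $\kappa_n\to1$, we may work with $T_n$. With $\mu_0(du)=du/u$,

$$T_n=\gamma S_n(\varphi,\mu_0)+S_n(\varphi,\mu-\gamma\mu_0).\tag{3}$$

Section 2.1 bounds the bias $ES_n-\bar S_n$. Section 2.2 treats the first term in (3), and Section 2.3 shows that the fluctuations of the second are negligible. Section 2.4 proves necessity.

Variance inequalities were combined with Rényi's representation by Boucheron and Thomas (2015), for Hill's estimate in the class $\mathcal F_\infty$. The use of almost everywhere continuity of the weights in Lemmas 7 and 8 comes from the theory of $L$-statistics; see Stigler (1974).

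### 2.1 Preliminaries and the bias term

The letter $C$ denotes constants that may change from line to line, and $\|\cdot\|_r$ applied to a random variable is its $L^r$ norm. For measures, put $\|\pi\|_1=\sup_s|\pi|([s/2,s])$. If $\pi=f(u)\,du/u$, put

$$\|\pi\|_q=\sup_{0<s\le1}\|f\|_{L^q([s/2,s],\,du/u)}\ge\|\pi\|_1 .$$

Covering $[t,y]$ by intervals of ratio two, we get

$$|\pi|([t,y])\le\|\pi\|_1\{1+2\log(y/t)\},\qquad\|f\|_{L^q([t,y],\,du/u)}\le\|\pi\|_q\{1+2\log(y/t)\}.\tag{4}$$

Let $\pi_\lambda$ be the image of $\pi$ under $u\mapsto u/\lambda$. If $F\in\mathcal F$, then $\|\mu\|_1<\infty$ and $\mu_\lambda\to\gamma\,dv/v$ vaguely on $(0,\infty)$.

With $U_{n+1,n}=1$, Rényi's representation says that the variables $\omega_i=i\log(U_{i+1,n}/U_{i,n})$, $1\le i\le n$, are independent standard exponentials.

Under (K), $\varphi$ is bounded and $\varphi(0+)=0$. Being right continuous, it has at most countably many discontinuities. Let $\chi_r$ be the continuous function that equals $1$ on $[2^{-r},2^r]$, vanishes outside $[2^{-r-1},2^{r+1}]$, and is linear on the two remaining intervals. Put $\varphi_r=\varphi\chi_r$.

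**LEMMA 1.** *Assume* (K). *Condition* (A$_p$) *implies that $\int(K^*)^2<\infty$ and $A_p(\varphi-\varphi_r)\to0$ as $r\to\infty$. Condition* (B$_p$) *implies that $\int v^{-1/2}K^*<\infty$ and $B_p(\varphi-\varphi_r)\to0$. For a monotone kernel, $V_{j,1}(\varphi)\le3K(2^j)$.*

**PROOF.** Since $\varphi(0+)=0$,

$$L_j:=2^{-j}\sup_{I_j}|\varphi|\le\sum_{i\le j}2^{i-j}V_{i,1}(\varphi).$$

Thus $(2^{j/2}L_j)$ is dominated by the convolution of $(2^{j/2}V_{j,p}(\varphi))$ with a geometric sequence. It lies in $\ell^2$ under (A$_p$) and in $\ell^1$ under (B$_p$). Now $K^*\le\sup_{i\ge j}L_i$ on $I_j$. Also $V_{j,p}(\varphi-\varphi_r)\le V_{j,p}(\varphi)+L_j$, and the left side vanishes for $-r\le j<r$. The first two assertions follow. The last follows from $d\varphi=K\,dv+v\,dK$. ∎

Let $w(v)=\min(v^{1/2},v^{-1/2})$.

**LEMMA 2.** *Let $F\in\mathcal F$, and let $h_n$ be Borel functions with $|h_n|\le Cw$. Suppose that, for almost every $v$, $h_n(v_n)\to h(v)$ whenever $v_n\to v$. Then $\int h_n\,d\mu_\lambda\to\gamma\int h(v)\,dv/v$.*

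**PROOF.** Since $\|\mu\|_1<\infty$, the finite measures $w\,d\mu_\lambda$ are tight, so they converge weakly to $\gamma w\,dv/v$. Apply the extended continuous mapping theorem (Billingsley, 1968, Theorem 5.5) to the bounded functions $h_n/w$. ∎

**LEMMA 3.** *If* (K) *holds and $F\in\mathcal F$, then $T_n\to_P\gamma$.*

**PROOF.** The sum of $1/i$ over $2^j\le i/k<2^{j+1}$ is at most one. By (4) and Rényi's representation,

$$E|S_n(\varphi-\varphi_r,\mu)|\le3\|\mu\|_1\sum_{j\notin[-r,r)}2^{j+1}K^*(2^j),$$

which tends to $0$ as $r\to\infty$. Next, $N(\lambda v)/k\to v$ in probability, uniformly on bounded intervals. Along almost surely convergent subsequences, Lemma 2 applies to $h_n(v)=\varphi_r(N(\lambda v)/k)$. Hence $S_n(\varphi_r,\mu)\to_P\gamma\int K\chi_r$. Let $r\to\infty$. ∎

In Lemmas 4 and 6, $\psi$ is right continuous with $\psi(0+)=\psi(0)=0$, and $C$ is an absolute constant. When $q=1$, the measure $\pi$ need not have a density.

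**LEMMA 4.** *If $B_p(\psi)$ and $\|\pi\|_q$ are finite, then*

$$\sqrt k\,|ES_n(\psi,\pi)-\bar S_n(\psi,\pi)|\le CB_p(\psi)\|\pi\|_q .$$

**PROOF.** We have $\psi(x)-\psi(v)=\int(1_{\{y\le x\}}-1_{\{y\le v\}})\,d\psi(y)$, and the integrand vanishes unless $|x-v|\ge|y-v|$. Take $x=N(\lambda v)/k$, which has mean $v$ and variance at most $v/k$. Chebyshev's inequality gives

$$|ES_n-\bar S_n|\le\iint G(v,y)\,|d\psi|(y)\,|\pi_\lambda|(dv),\qquad G(v,y)=\min\Big(1,\frac v{k(y-v)^2}\Big).$$

Restrict $y$ to $(2^j,2^{j+1}]$, where $|d\psi|$ has mass $2^jV_{j,1}(\psi)$. Using $G\le G^{1/2}$, we have $G\le2^{1-j}(v/k)^{1/2}$ for $v<2^{j-1}$, and $G\le2(kv)^{-1/2}$ for $v>2^{j+2}$. These two ranges contribute at most $C(2^j/k)^{1/2}V_{j,1}(\psi)\|\pi\|_1$.

For the remaining $v$, $G$ is bounded by a function of $y-v$ whose integral is $C(2^j/k)^{1/2}$. The $L^p(dy)$ norm of $\psi'$ on $I_j$ is $2^{j/p}V_{j,p}(\psi)$. The $L^q(dv)$ norm of the density of $\pi_\lambda$ on $[2^{j-1},2^{j+2}]$ is at most $C2^{-j/p}\|\pi\|_q$. (For exponent one, read total variation norms.) By Young's convolution inequality, this range contributes at most $C(2^j/k)^{1/2}V_{j,p}(\psi)\|\pi\|_q$. Sum over $j$. ∎

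### 2.2 The random term

By Rényi's representation,

$$S_n(\varphi,\mu_0)=k^{-1}\sum_{i=1}^nK(i/k)\,\omega_i .$$

**LEMMA 5.** *Under* (K) *and* (A$_1$), *$\sqrt k\{S_n(\varphi,\mu_0)-ES_n(\varphi,\mu_0)\}\to_wN(0,\int K^2)$, with convergence of the variance. Under* (B$_1$) *we also have $\sqrt k\{ES_n(\varphi,\mu_0)-\bar S_n(\varphi,\mu_0)\}\to0$.*

**PROOF.** The variance is $\int_0^{1/\lambda}K(\lceil kv\rceil/k)^2dv$. The integrand tends to $K(v)^2$ by right continuity and is dominated by $K^*(v)^2$, so the variance converges to $\int K^2$. Also

$$\max_iK(i/k)^2/k\le\int_0^{1/k}(K^*)^2\to0,$$

so Lindeberg's theorem applies.

For the last assertion, Lemmas 1 and 4 allow us to replace $\varphi$ by $\varphi_r$. The difference $ES_n-\bar S_n$ is then the error of a Riemann sum of mesh $1/k$ for $K\chi_r$. This function has bounded variation and compact support, so the error is $O(1/k)$. ∎

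### 2.3 The error term

The following inequality holds for every $n\ge2$ and every $\lambda>0$.

**LEMMA 6.** *If $A_p(\psi)$ and $\|\pi\|_q$ are finite, then*

$$k\operatorname{Var}S_n(\psi,\pi)\le CA_p(\psi)^2\|\pi\|_q^2 .$$

**PROOF.** Assume $\|\pi\|_q=1$, and write $V_j=V_{j,p}(\psi)$ and $A=A_p(\psi)$. Let $N'$ be the counting function of $U_1,\dots,U_{n-1}$. Let $Y_1<\dots<Y_{n-1}$ be their order statistics, and put $Y_i=1$ for $i\ge n$. Define

$$d_i=k\{\psi((i+1)/k)-\psi(i/k)\},\qquad D(t)=\int_{[t,1)}d_{N'(u)}\,\pi(du).$$

Replacing $N$ by $N'$ changes $S_n$ by $D(U_n)/k$.

The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2$ whenever $Z$ is a square integrable function of independent variables and $Z_i$ does not depend on the $i$th one (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). By symmetry,

$$k\operatorname{Var}S_n\le\frac nk\,E\int_0^1D(t)^2\,dt.\tag{5}$$

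Let $H_l$ be the integral of $|d_{N'(u)}|$ with respect to $|\pi|$ over $[Y_{2^l},Y_{2^{l+1}})$. By (4),

$$|D(t)|\le|d_0|\{1+2\log(Y_1/t)\}1_{\{t<Y_1\}}+\sum_{l\ge0}H_l1_{\{t<Y_{2^{l+1}}\}}.\tag{6}$$

We show that the square of each of the two terms has expected integral at most $CA^2k/n$.

For the first term, the Cauchy–Schwarz inequality gives

$$|d_0|\le k\sum_{2^j<1/k}2^jV_j\le(2k)^{1/2}A .$$

The required bound follows, since $\int_0^{Y_1}\{1+2\log(Y_1/t)\}^2dt=13Y_1$ and $EY_1=1/n$.

For the second term, let $\omega_i'=i\log(Y_{i+1}/Y_i)$, and let sums in $i$ run over $2^l\le i<\min(2^{l+1},n)$. Hölder's inequality and (4) give

$$H_l\le\Big(\sum_i|d_i|^p\omega_i'/i\Big)^{1/p}\Big(1+2\sum_i\omega_i'/i\Big),$$

where the first factor is $\max_i|d_i|$ if $p=\infty$. The $\omega_i'$ are standard exponential. By Minkowski's inequality, the second factor has bounded $L^8$ norm, and the first has $L^8$ norm at most $C(2^{-l}\sum_i|d_i|^p)^{1/p}$.

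Define $j=j(l)$ by $2^j\le2^l/k<2^{j+1}$. For $p<\infty$, Jensen's inequality (or the definition of variation, if $p=1$) yields

$$\sum_i|d_i|^p\le k(2^jV_j^p+2^{j+1}V_{j+1}^p).$$

For $p=\infty$ we have $\max_i|d_i|\le V_j+V_{j+1}$. In all cases,

$$\|H_l\|_4\le C(V_{j(l)}+V_{j(l)+1}).$$

Finally, $\|Y_m\|_2\le2m/n$ and $2^{l\wedge l'}=2^{l/2}2^{l'/2}2^{-|l-l'|/2}$. The expected integral of the square of the sum in (6) is therefore

$$\sum_{l,l'}E\big(H_lH_{l'}Y_{2^{(l\wedge l')+1}}\big)\le\frac Cn\sum_{l,l'}2^{l\wedge l'}\|H_l\|_4\|H_{l'}\|_4\le\frac Cn\sum_l2^l\|H_l\|_4^2\le\frac{Ck}nA^2 .$$

Substitution in (5) completes the proof. ∎

Now let $\psi$ be Lipschitz, with compact support in $(0,\infty)$. Put

$$J(v)=\limsup_{m\to\infty}m\{\psi(v+1/m)-\psi(v)\},\qquad\xi_n(v)=k^{-1/2}\{N(\lambda v)-kv\},$$

$$R_n(v)=\big\|\sqrt k\{\psi(N(\lambda v)/k)-\psi(v)\}-J(v)\xi_n(v)\big\|_2 ,$$

with $R_n(v)=0$ for $v\ge1/\lambda$. Note that $R_n$ does not depend on $F$.

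**LEMMA 7.** (i) *We have $R_n\le Cw$, with $C$ depending only on $\psi$. If $\psi$ is differentiable at $v$, then $R_n(v)\to0$. If $\psi$ is strictly differentiable at $v$, then $J$ is continuous at $v$, and $R_n(v_n)\to0$ whenever $v_n\to v$.*

(ii) *Let $\|\pi\|_1<\infty$. Suppose that, along some sequence of values of $n$,*

$$\int R_n\,d|\pi_\lambda|\to0\qquad\text{and}\qquad h_n(t):=\int_{[t,\infty)}J\,d\pi_\lambda\to h(t),\quad t>0.$$

*Along this sequence, $\sqrt k\{S_n(\psi,\pi)-\bar S_n(\psi,\pi)\}\to_wN(0,\int h^2)$, with convergence of the first two moments.*

**PROOF.** (i) Since $\psi$ is Lipschitz, $R_n(v)\le C\|\xi_n(v)\|_2\le Cv^{1/2}$. If $v$ exceeds twice the right endpoint of the support, then $\psi(v)=J(v)=0$ and $|\psi(x)|\le2\sup|\psi|\,|x-v|/v$ for all $x$. For such $v$, $R_n(v)\le Cv^{-1/2}$.

The variable in the definition of $R_n(v_n)$ is $\xi_n(v_n)$ times the difference between a difference quotient of $\psi$ and $J(v_n)$. This second factor is bounded. It tends to zero in probability under either hypothesis, with $v_n=v$ in the first case. Since $E\xi_n(v_n)^4$ is bounded, $R_n(v_n)\to0$. The continuity of $J$ follows from the definition of strict differentiability.

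(ii) By Minkowski's inequality, $\sqrt k(S_n-\bar S_n)$ is within $\int R_n\,d|\pi_\lambda|$, in $L^2$, of

$$\int J\xi_n\,d\pi_\lambda=k^{-1/2}\sum_{i=1}^n\{h_n(U_i/\lambda)-Eh_n(U_i/\lambda)\}.$$

The $h_n$ are uniformly bounded and vanish beyond a fixed point. For large $n$ the sum has variance $\int h_n^2-\lambda(\int h_n)^2$, which tends to $\int h^2$. Its terms are uniformly $O(k^{-1/2})$, so Lindeberg's theorem applies. ∎

**LEMMA 8.** *Assume* (K), *and let $\pi=\mu-\gamma\mu_0$. Suppose that either $F\in\mathcal F_q$, or $F\in\mathcal F$, $(p,q)=(\infty,1)$ and* (R) *holds. Then* (A$_p$) *implies $k\operatorname{Var}S_n(\varphi,\pi)\to0$, and* (B$_p$) *implies $kE\{S_n(\varphi,\pi)-\bar S_n(\varphi,\pi)\}^2\to0$.*

**PROOF.** By Lemmas 1, 4 and 6, it is enough to prove that, for fixed $r$,

$$\sqrt k\,\|S_n(\varphi_r,\pi)-\bar S_n(\varphi_r,\pi)\|_2\to0.\tag{7}$$

Note that $B_p(\varphi_r)<\infty$ under (A$_p$), because $\varphi_r$ has compact support.

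Suppose that $F\in\mathcal F_q$. Let $\pi'$ and $\pi''$ be the restrictions of $\pi$ to $(0,\delta]$ and $(\delta,1)$. By Lemmas 4 and 6, the contribution of $\pi'$ to (7) is at most $CB_p(\varphi_r)\|\pi'\|_q$, which tends to $0$ with $\delta$. For large $n$, $\bar S_n(\varphi_r,\pi'')=0$. The variable $S_n(\varphi_r,\pi'')$ is bounded and vanishes unless $N(\delta)\le2^{r+1}k$. This event has probability $O(1/n)$ by Chebyshev's inequality. Since $k/n\to0$, (7) follows.

In the other case, take $\psi=\varphi_r$ in Lemma 7. This function is Lipschitz and strictly differentiable almost everywhere. We apply Lemma 2 both to $\mu$ and to $\gamma\mu_0$. With the functions $R_n$ it gives $\int R_n\,d|\pi_\lambda|\to0$. With the function $J1_{[t,\infty)}$ it gives $h_n(t)\to0$. Now (7) follows from Lemma 7(ii) with $h=0$. ∎

**PROOF OF SUFFICIENCY IN THEOREMS 1 AND 2, AND OF THEOREM 3(i).** In both Theorems 1 and 2, (iii) implies (ii) by (3) and Lemmas 5 and 8, and (ii) clearly implies (i). Under (A$_\infty$) alone, Lemma 6 with $\pi=\mu$ shows that $k\operatorname{Var}T_n$ is bounded for every $F\in\mathcal F$.

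Under the hypotheses of Theorem 3(i), the second assertions of Lemmas 5 and 8 give $\sqrt k(E\gamma_n-\gamma-\beta_n)\to0$. By (2) and Lemma 3, $\beta_n\to0$. Then (1) follows from

$$a_n-\frac a{1+a\beta_n}=-\frac{\gamma_n-\gamma-\beta_n}{\gamma_n(\gamma+\beta_n)}.\qquad∎$$

**REMARK 3.** Condition (D2) of CDM, with their normalization $Q(0)=1$, implies one of two things. Either $F\in\mathcal F_\infty$, or $c(\cdot)$ is constant near $0$ and $K$ has bounded support or satisfies $K'(v)=o(v^{-3/2})$ at infinity.

In the second case, for small $\delta$, $\mu$ differs from the measure of a member of $\mathcal F_\infty$ by a finite signed measure $\pi$ on $(\delta,1)$. Moreover, the Lipschitz constant of $\varphi$ on $[v,\infty)$ is $o(v^{-1/2})$. With probability tending to one,

$$|S_n(\varphi,\pi)-\bar S_n(\varphi,\pi)|\le o(\lambda^{1/2})\,k^{-1}\sup_u|N(u)-nu|=o_P(k^{-1/2}).$$

Thus Theorem 3(i) gives (1) in this case too.

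### 2.4 Necessity of the conditions

A bandwidth sequence is fixed from now on. Let $\mathcal B_q$ be the Banach space, with norm $\|\cdot\|_q$, of the measures $f(u)\,du/u$ of finite norm such that $\|f\|_{L^q([s/2,s],\,du/u)}\to0$ as $s\downarrow0$. If $0\le\pi\in\mathcal B_q$, then $\mu=\gamma\mu_0+\pi$ belongs to a member of $\mathcal F_q$, namely the one with $\log Q(1-s)=\mu((s,1))$.

**LEMMA 9.** *Assume* (K). *If for each $F\in\mathcal F_q$ some centering makes $\sqrt k(T_n-c_n)$ bounded in probability, then* (A$_p$) *holds.*

**PROOF.** We first make the tightness uniform over $\mathcal B_q$, and then convert it into a bound on the difference quotients of $\varphi$.

*Step 1.* Let $Z_n(\pi)$ be $\sqrt k$ times the difference of the values of $S_n(\varphi,\pi)$ on two independent uniform samples. The sequence $Z_n(\gamma\mu_0+\pi)$ is tight whenever $0\le\pi\in\mathcal B_q$. By linearity, $Z_n(\pi)$ is tight for every $\pi\in\mathcal B_q$. By (4), each $Z_n$ maps $\mathcal B_q$ continuously into $L^1$. Hence the sets

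$$\{\pi:\sup_nP(|Z_n(\pi)|>m)\le1/8\},\qquad m=1,2,\dots,$$

are closed and cover $\mathcal B_q$. By Baire's theorem, one of them contains a ball. Subtracting its center and rescaling, we find $M<\infty$ such that $P(|Z_n(\pi)|>M\|\pi\|_q)\le1/4$ for all $n$ and $\pi$. Conditioning on the second sample yields numbers $m_n(\pi)$ with

$$P\big(\sqrt k\,|S_n(\varphi,\pi)-m_n(\pi)|\le M\|\pi\|_q\big)\ge3/4.\tag{8}$$

*Step 2.* Let $\theta\not\equiv0$ be continuously differentiable and let $f$ be bounded and Borel, both with compact support in $(0,\infty)$. Assume that $\|f\|_{L^q([s/2,s],\,dv/v)}\le1$ for all $s>0$. Put $t_0=1/(2\sup|\theta'|)$ and $\|\theta'\|^2=\int(\theta')^2$. We claim that

$$\Big|\int\{\varphi(v+t\theta(v))-\varphi(v)\}f(v)\frac{dv}v\Big|\le CMt\|\theta'\|,\qquad0<t\le t_0,\tag{9}$$

where $C$ is absolute.

For $0\le t\le t_0$, let $\tau_t(v)=v+t\theta(v)$. Both $\tau_t'(v)$ and $\tau_t(v)/v$ lie in $[1/2,3/2]$. Let $\pi_{n,t}$ be the image of $f(v)\,dv/v$ under $v\mapsto\lambda\tau_t(v)$. For all large $n$, uniformly in $t$, we have $\pi_{n,t}\in\mathcal B_q$ and $\|\pi_{n,t}\|_q\le C$. Furthermore,

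$$S_n(\varphi,\pi_{n,t})=\int\varphi\big(N(\lambda\tau_t(v))/k\big)f(v)\frac{dv}v .$$

This is one and the same statistic, for every $t$, evaluated at the sample $\lambda\tau_t^{-1}(U_i/\lambda)$, $i\le n$. That sample has density $1+t\theta'(u/\lambda)$ on $(0,1)$.

The $\chi^2$ distance between the densities for $t$ and $t'$ is at most $2\lambda(t-t')^2\|\theta'\|^2$. Suppose that $|t-t'|\,\|\theta'\|\le1/(2\sqrt k)$. Then the $\chi^2$ distance between the laws of the two samples is at most $e^{1/2}-1<1$, and their total variation distance is less than $1/2$. The two sets of sample points described by (8) must therefore intersect, so

$$|m_n(\pi_{n,t})-m_n(\pi_{n,t'})|\le CMk^{-1/2}.$$

Going from $0$ to $t$ in such steps, we obtain

$$|m_n(\pi_{n,t})-m_n(\pi_{n,0})|\le CM(2t\|\theta'\|+k^{-1/2}).$$

Since $\varphi$ is bounded and almost everywhere continuous, $S_n(\varphi,\pi_{n,t})\to_P\int\varphi(\tau_t(v))f(v)\,dv/v$. By (8), $m_n(\pi_{n,t})$ has the same limit. This proves (9).

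*Step 3.* Fix a smooth function $\eta$, supported in $(1/4,8)$ and equal to $1$ on $[1/2,4]$. Let $\mathcal J$ be a finite set of integers congruent modulo $5$, let $x_j>0$, and take

$$\theta(v)=\sum_{j\in\mathcal J}x_j2^{j/2}\eta(2^{-j}v).$$

The summands have disjoint supports, so $\|\theta'\|^2=C\sum x_j^2$. On $O_j=(2^{j-1},2^{j+2})$ we have $\theta=x_j2^{j/2}$.

Take $f=\sum f_j$, where each $f_j$ is bounded, vanishes off $O_j$, and has $L^q(dv/v)$ norm at most one. An interval $[s/2,s]$ meets at most one $O_j$, so $f$ is admissible in (9). Taking the supremum over the $f_j$, we get

$$\sum_{j\in\mathcal J}x_j2^{j/2}\Delta_j(tx_j2^{j/2})\le CM\Big(\sum x_j^2\Big)^{1/2},\qquad\Delta_j(h)=\Big\|\frac{\varphi(\cdot+h)-\varphi}h\Big\|_{L^p(O_j,\,dv/v)}.$$

In particular, $\Delta_j(h)$ stays bounded as $h\downarrow0$. By weak-$*$ compactness, the distributional derivative of $\varphi$ on $O_j$ is an $L^p$ function, or a finite measure if $p=1$. Its norm is at most the lower limit of the norms of the difference quotients. Being right continuous, $\varphi$ coincides on $O_j$ with a right continuous primitive of this derivative. Hence $V_{j,p}(\varphi)\le C\liminf_{h\downarrow0}\Delta_j(h)$.

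Letting $t\downarrow0$, we find

$$\sum_{j\in\mathcal J}x_j2^{j/2}V_{j,p}(\varphi)\le CM\Big(\sum x_j^2\Big)^{1/2}.$$

The $x_j$ and $\mathcal J$ are arbitrary and there are five residue classes, so $A_p(\varphi)<\infty$. ∎

**LEMMA 10.** *If* (K) *and* (A$_\infty$) *hold but* (R) *fails, there is an $F$ with $1-F(x)\sim x^{-a}$ such that $\sqrt k(T_n-c_n)$ does not converge in distribution for any constants $c_n$.*

**PROOF.** Let $J^+(v)$ and $J^-(v)$ be the upper and lower limits of $(\varphi(x)-\varphi(y))/(x-y)$ as $x,y\to v$. Choose $I=[v_0,v_1)$, with $0<v_0<v_1<\infty$, such that $\int_I(J^+-J^-)>0$.

*Step 1.* Cut $I$ into $m$ half-open cells of equal length. In each cell choose a point at which $\varphi'$ exists and is within $1/m$ of its essential supremum over the cell. Let $\rho_m^+$ give this point the $\gamma\,dv/v$ measure of the cell. Define $\rho_m^-$ in the same way, using essential infima.

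The essential supremum of $\varphi'$ on a cell equals the supremum of the difference quotients there, and likewise for the infimum. So the step functions formed from the chosen values of $\varphi'$ converge boundedly and almost everywhere to $J^\pm$. For $0\le z\le1$, put $\rho_{m,z}=z\rho_m^++(1-z)\rho_m^-$. Then, for every $t>0$,

$$\int_{[t,\infty)}\varphi'\,d\rho_{m,z}-\gamma\int_{I\cap[t,\infty)}\varphi'\frac{dv}v\ \to\ e_z(t):=\gamma\int_{I\cap[t,\infty)}\{zJ^++(1-z)J^--\varphi'\}\frac{dv}v.\tag{10}$$

Let $g(t)=\gamma\int_t^\infty\varphi'(v)\,dv/v$, and define $g_r$ similarly from $\varphi_r$. We have $\int(\psi')^2\le A_\infty(\psi)^2$ for any $\psi$. By Hardy's inequality and Lemma 1, $g\in L^2$ and $g_r\to g$ in $L^2$.

The function $\sigma^2(z)=\int(g+e_z)^2$ is a quadratic polynomial with leading coefficient $\int(e_1-e_0)^2>0$. Choose $z',z''\in[0,1]$ with $\sigma^2(z')\ne\sigma^2(z'')$. Put $\rho_m=\rho_{m,z'}$ for odd $m$ and $\rho_m=\rho_{m,z''}$ for even $m$.

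*Step 2.* Let $R_n^{(r)}$ be the function $R_n$ for $\psi=\varphi_r$. We consider only $r$ with $I\subset(2^{-r},2^r)$. Choose $n_1<n_2<\cdots$ such that

$$\lambda_{n_1}v_1<1,\qquad\lambda_{n_{m+1}}v_1\le\frac{\lambda_{n_m}v_0}{m+1},\qquad\int R_{n_m}^{(r)}\,d\rho_m\le\frac1m\quad(r\le m).$$

This is possible by Lemma 7(i), because $\rho_m$ sits on finitely many points of differentiability.

On the window $\lambda_{n_m}I$, let $\mu$ be the image of $\rho_m$ under $v\mapsto\lambda_{n_m}v$. Outside the windows, let $\mu=\gamma\mu_0$. Every cell keeps its mass, so $\mu((s,1))=\gamma\log(1/s)+o(1)$ as $s\downarrow0$. Thus $\log Q(1-s)=\mu((s,1))$ defines an $F$ with $1-F(x)\sim x^{-a}$.

*Step 3.* Let $n=n_m$ and fix $r$. The measure $\mu_\lambda$ equals $\rho_m$ on $I$. On the rest of any given compact subset of $(0,\infty)$, it equals $\gamma\,dv/v$ for large $m$.

It follows that $\int R_n^{(r)}d\mu_\lambda\to0$. On $I$ this holds by the choice of $n_m$. On the rest of a compact set it follows from Lemma 7(i) and dominated convergence. The remainder is uniformly small, since $R_n^{(r)}\le Cw$ and $\|\mu\|_1<\infty$.

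By (10), the functions $h_n$ of Lemma 7(ii), with $\pi=\mu$, converge to $g_r+e_{z'}$ along odd $m$. Along odd $m$, therefore,

$$\sqrt k\{S_n(\varphi_r,\mu)-ES_n(\varphi_r,\mu)\}\to_wN\Big(0,\int(g_r+e_{z'})^2\Big).$$

By Lemmas 1 and 6, $\sup_nk\operatorname{Var}S_n(\varphi-\varphi_r,\mu)\to0$ as $r\to\infty$. Hence $\sqrt k(T_n-ET_n)\to_wN(0,\sigma^2(z'))$ along odd $m$. In the same way, the limit along even $m$ is $N(0,\sigma^2(z''))$. These two laws are not translates of each other, so no centering gives convergence. ∎

**PROOF OF NECESSITY IN THEOREMS 1 AND 2.** In Theorem 2, (i) implies (iii) by Lemma 9. Since $\mathcal F_1\subset\mathcal F$, the same lemma shows that statement (i) of Theorem 1 implies (A$_\infty$), even in its weakened form. Lemma 10 then shows that (i) implies (R). ∎

**PROOF OF THEOREM 3(ii).** Write $K(v)=\sum_{y_i>v}\delta_i$, with distinct $y_i>0$ and $\delta_i>0$. Then

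$$2\sum_i\delta_iy_i^{1/2}=\int_0^\infty v^{-1/2}K(v)\,dv=\infty .$$

The linear functional $\ell_n(\pi)=\sqrt k\{ES_n(\varphi,\pi)-\bar S_n(\varphi,\pi)\}$ on $\mathcal B_\infty$ has the finite norm

$$\|\ell_n\|=\sqrt k\int_0^{1/\lambda}\big|E\varphi(N(\lambda v)/k)-\varphi(v)\big|\frac{dv}v .$$

Put $v=y_i+x/\sqrt k$ with $x\ne0$. By the central limit theorem, the absolute value in the integrand tends to $y_i\delta_iP(Z>|x|y_i^{-1/2})$, where $Z$ is standard normal. Apply Fatou's lemma on disjoint neighborhoods of finitely many $y_i$, and then let their number increase. This gives

$$\liminf_{n\to\infty}\|\ell_n\|\ge E|Z|\sum_i\delta_iy_i^{1/2}=\infty .$$

By the Banach–Steinhaus theorem, $\ell_n(\pi)$ is unbounded for some $\pi\in\mathcal B_\infty$. Passing to the positive or negative part, we may take $\pi\ge0$. At least one of the measures $\gamma\mu_0$ and $\gamma\mu_0+\pi$ then defines an $F$ with the required property. ∎
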